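# The Price of Minimal Extrapolation in Data Envelopment Analysis

Claude

*Autonomous unpublished manuscript*

### Dimension-explicit minimax bounds for inputs with a smooth density on a box

Data envelopment analysis (DEA) converges at the optimal rate when the number of inputs $m$ is fixed. This paper determines how much it loses as a function of $m$. We consider a bounded, monotone, concave single-output frontier and mean absolute error. The inputs may be dependent, and have a known, smooth, positive density on a box away from the origin. Inefficiency is independent of the inputs and has a density of bounded variation that is positive at zero.

Up to constants that depend on neither $m$ nor the sample size $n$, the worst-case error of DEA is $n^{-2/(m+2)}$. The minimax error is $m^{-1}n^{-2/(m+2)}$ once $n\ge K^m$ for a constant $K$. In the same range it is $m^{-1}n^{-2/(m+4)}$ under normal noise. For uniform inputs with $\log m\le\sqrt n$, we also determine the minimax error in smaller samples, up to a factor $\log\log n$.

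Finally, corrected concave nonparametric least squares (C²NLS), which was proposed to improve on DEA, is inconsistent in this model for every $m$ (assuming finite variance). This refutes its published consistency theorem. With two or more inputs and unbounded inefficiency, its estimates diverge.

*Subject classifications*: frontier estimation; nonparametric estimation; minimax risk; curse of dimensionality.

## 1. Introduction

Data envelopment analysis (Farrell 1957, Charnes et al. 1978, Banker et al. 1984) estimates a production frontier by the smallest monotone concave function that envelops the data. This choice is called the minimal extrapolation principle. Kuosmanen and Johnson (2010) showed that it amounts to least squares with a sign constraint on the residuals. They then proposed to drop the constraint, fit a concave regression to all firms, and shift the fit up by its largest residual. In their simulations, the advantage of this C²NLS estimator over DEA grew with the number of inputs.

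Their finding raises a question that the existing theory does not answer: with $n$ firms and $m$ inputs, how much can any method gain over DEA from the same axioms?

For fixed $m$, DEA converges at the optimal rate $n^{-2/(m+2)}$ (see Korostelev et al. 1995, Kneip et al. 1998). The optimal rate in concave regression is $n^{-2/(m+4)}$ (Han and Wellner 2016), although least squares does not always attain it (Kur et al. 2024, Wang 2026). These results leave the dependence of the constants on $m$ undetermined, as do the entropy bounds of Bronshtein (1976), Guntuboyina and Sen (2013), and Gao and Wellner (2017). With exponents this small, that dependence matters greatly. A factor $m$ in the error is worth a factor $m^{(m+2)/2}$ in the sample size.

We obtain bounds whose constants are free of both $n$ and $m$. They concern a single output, mean absolute error, and a known smooth input density on a box, under the error assumptions of §2. Once $n\ge K^m$, the best possible gain over DEA is a factor of order exactly $m$. It can be attained by a monotone concave function that envelops the data, so minimal extrapolation is the only DEA principle that must be given up. For uniform inputs we also treat smaller samples, where a gap of at most $\log\log n$ remains. C²NLS does not deliver the gain: contrary to Theorem 4.1 of Kuosmanen and Johnson (2010), it is inconsistent.

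Two lines of earlier work are close in spirit. Ludwig et al. (2006) showed that polytopes approximate the Euclidean ball better by a factor of the dimension when they need not be inscribed. Our result is a statistical counterpart that holds over a whole class of nonsmooth concave functions. In addition, functions with bounded total influence are known to be close to functions of few variables under uniform inputs (Austin 2016, Feldman and Vondrák 2016). On the Boolean cube, Feldman et al. (2020) learn self-bounding functions to accuracy $\delta$ from $2^{\tilde O(1/\delta^2)}\log m$ examples. Our small-sample bound is a quantitative form of this phenomenon and uses a theorem of Kelman et al. (2020). Bizeul and Klartag (2025) give dimension-explicit bounds for Lipschitz functions without concavity.

Section 2 describes the model. Section 3 compares the minimax risk with the risk of DEA. Section 4 examines C²NLS, and §5 concludes. The proofs are in the Appendix.

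## 2. Models of Production

### 2.1. Assumptions

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge3. \tag{1}$$
The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $x_i$. Inputs lie in $\mathcal X=[1,\rho]^m$ for a fixed $\rho>1$. The frontier belongs to
$$F=\{f:\mathbb R^m_+\to\mathbb R_+ \text{ continuous, nondecreasing, concave, with } f\le1\text{ on }\mathcal X\}.$$
No differentiability of $f$ is assumed.

**Inputs.** The input vector has a positive, twice continuously differentiable density $p$ with respect to the uniform distribution on $\mathcal X$, and
$$|\partial p/\partial x_j|\le Bp,\qquad |\partial^2p/\partial x_j^2|\le Bp,\qquad j=1,\dots,m. \tag{2}$$
Condition (2) is preserved by taking mixtures and marginals. It therefore allows all inputs to be correlated through a latent firm size. The simulations of Kuosmanen and Johnson (2010) use $p\equiv1$ and $\rho=10$.

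We consider two models for the disturbances, indexed by a number $\gamma$.

**Deterministic model ($\gamma=2$).** Here $\varepsilon_i=-u_i$, where $u_i\ge0$ has a density of bounded variation with a positive right limit at zero. The half-normal and exponential laws are examples. There are then constants $a,b>0$ such that
$$at\le P(u<t)\le bt,\qquad \mathrm{TV}(u,u+t)\le bt\qquad(0\le t\le1), \tag{3}$$
where TV is the total variation distance between the laws.

**Noisy model ($\gamma=4$).** Here $E\varepsilon_i=0$, $Ee^{t|\varepsilon_i|}<\infty$ for some $t>0$, and $\varepsilon_i$ is the sum of a nondegenerate normal variable and an independent variable. This covers regression with normal errors. It also covers the normal/half-normal stochastic frontier model (cf. Kuosmanen and Kortelainen 2012) when expected inefficiency is known.

Throughout, $c$, $C$ and $K$ denote positive constants that depend **only on $\rho$, $B$ and the law of $\varepsilon$**. The values of $c$ and $C$ may change between occurrences.

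### 2.2. Estimators and Risk

Write $\|g\|=E|g(X)|$, where $X$ has density $p$. Then $\|\hat f-f\|$ is the mean absolute error of the benchmark set for a randomly drawn firm. The minimax risk is
$$R(n,m)=\inf_{\hat f}\ \sup_{f\in F}E\|\hat f-f\|,$$
where the estimator may depend on $p$ and on the law of $\varepsilon$.

The variable-returns-to-scale DEA estimator is
$$f^{DEA}(x)=\max\Big\{\sum_i\lambda_iy_i:\ \sum_i\lambda_ix_i\le x,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\}. \tag{4}$$
We set it to zero where (4) is infeasible or negative. In the deterministic model $0\le f^{DEA}\le f$, and we write $R^{DEA}(n,m)=\sup_{f\in F}E\|f^{DEA}-f\|$. Table 1 summarizes the results of §3.

**Table 1.** Orders of the worst-case risk, with constants free of $n$ and $m$.

| | Density (2), $n\ge K^m$ | Uniform inputs, $\log n\le m\le e^{\sqrt n}$ |
|---|---|---|
| DEA, deterministic model | $n^{-2/(m+2)}$ | $1$ |
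| Minimax, deterministic model | $m^{-1}n^{-2/(m+2)}$ | between $1/\log n$ and $\log\log n/\log n$ |
| Minimax, noisy model | $m^{-1}n^{-2/(m+4)}$ | between $1/\log n$ and $\log\log n/\log n$ |

## 3. Minimax Risk and the Risk of DEA

We first measure the size of $F$. Let $H(\delta)$ be the logarithm of the smallest cardinality of a set $\mathcal G\subset F$ such that every $f\in F$ is within $\delta$ of $\mathcal G$ in the norm $\|\cdot\|$.

**LEMMA 3.1.** *Under* (2),
$$H(\delta)\le\Big(\frac{C}{m\delta}\Big)^{m/2}\qquad(0<\delta\le1/m). \tag{5}$$
*If the inputs are uniform, then also*
$$H(\delta)\le\log(2m)\,\exp\Big\{\frac C\delta\log\big(e\min\{m\delta,1/\delta\}\big)\Big\}\qquad(1/m\le\delta\le1). \tag{6}$$

The exponent $m/2$ in (5) is Bronshtein's. The new feature is the factor $m$ in the denominator. The main result shows that this factor is sharp.

**THEOREM 3.1.** *Assume* (2) *and either model of* §2.1, *and put $k=\min\{m,\log n\}$.*

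(a) *For all $n\ge3$ and $m\ge1$, $R(n,m)\ge c\,k^{-1}n^{-2/(m+\gamma)}$.*

(b) *If $n\ge K^m$, then*
$$\frac cm\,n^{-2/(m+\gamma)}\ \le\ R(n,m)\ \le\ \frac Cm\,n^{-2/(m+\gamma)}. \tag{7}$$

(c) *If the inputs are uniform and $\log m\le\sqrt n$, then*
$$R(n,m)\le\frac Ck\,n^{-2/(m+\gamma)}\,\log\big(e\min\{m/k,\,k\}\big).$$

The logarithmic factor in (c) equals one when $m\le\log n$, and it never exceeds $1+\log\log n$.

**THEOREM 3.2.** *Assume* (2) *and the deterministic model. For all $n\ge3$ and $m\ge1$,*
$$c\,n^{-2/(m+2)}\le R^{DEA}(n,m)\le C\,n^{-2/(m+2)}.$$
*The lower bound holds for the expected error at every point of $\mathcal X$ when the frontier is*
$$f_0(x)=\frac12-\frac1{4m}\sum_{j=1}^m(1-x_j/\rho)_+^2. \tag{8}$$

**COROLLARY TO THEOREMS 3.1 AND 3.2.** *Assume* (2), *the deterministic model, and $n\ge K^m$. Then*
$$cm\le R^{DEA}(n,m)/R(n,m)\le Cm.$$
*The order* (7) *is attained by an estimator $\tilde f\in F$ with $\tilde f(x_i)\ge y_i$ for all $i$. To match its worst-case risk, DEA needs at least $(cm)^{(m+2)/2}\,n$ observations.*

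These results support the observation of Kuosmanen and Johnson (2010) that the room for improving on DEA grows with the number of inputs, and they show how large that room is. Since $\tilde f\ge f^{DEA}$, the estimator $\tilde f$ also has the greater discriminatory power that they established for C²NLS. By Theorem 3.2, a condition of the form $n\ge K^m$ is exactly what DEA itself needs for its worst-case risk to fall below a small constant.

With uniform inputs, the contrast in smaller samples is starker. The minimax risk tends to zero uniformly over all $m\le e^{\sqrt n}$, whereas the risk of DEA stays above a constant whenever $m\ge\log n$.

The estimator behind the deterministic upper bound is simple to state. Take a smallest $\delta$-net $\mathcal G$ of $F$ and solve
$$\min_{g\in\mathcal G}\ \sum_{i=1}^n\Big[g(x_i)+\frac2a\,\mathbf 1\{y_i>g(x_i)\}\Big]. \tag{9}$$
The sign constraint of DEA is replaced by a fixed charge for each violation. Problem (9) is an exhaustive search, and we make no claim that it can be solved efficiently.

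## 4. Corrected Concave Nonparametric Least Squares (C²NLS)

Let $\hat g$ minimize $\sum_i(y_i-g(x_i))^2$ over all nondecreasing concave functions $g$. Put $e_i=y_i-\hat g(x_i)$ and $M_n=\max_ie_i$. The C²NLS frontier is $\hat g+M_n$, and the efficiency estimates are
$$\hat\varepsilon_i^{C2NLS}=e_i-M_n.$$
The shift $M_n$ is meant to estimate $\mu=Eu$. Let $\bar u\in(\mu,\infty]$ be the upper end of the support of $u$.

**THEOREM 4.1.** *Assume* (2) *and the deterministic model with $Eu^2<\infty$. Fix $m$, any $f\in F$, and $0<t<\bar u$. Then*
$$\liminf_{n\to\infty}P(M_n>t)>0\ \text{ if } m=1,\qquad \lim_{n\to\infty}P(M_n>t)=1\ \text{ if } m\ge2.$$
*For every $m$ and every fixed firm $i$, $\hat\varepsilon_i^{C2NLS}$ does not converge in probability to $\varepsilon_i$. If $m\ge2$ and $\bar u=\infty$, then $\hat\varepsilon_i^{C2NLS}\to-\infty$ in probability.*

These data-generating processes satisfy the hypotheses of Theorem 4.1 of Kuosmanen and Johnson (2010), so that theorem is false. Concave regression is consistent in the interior of the input domain, but the largest residual is taken over all firms, including those near the boundary.

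Ghosal and Sen (2017) and Liao et al. (2024) proved that the fitted value at a boundary point is inconsistent. This does not settle the behavior of $M_n$, because overfitting can make a residual small. Our proof identifies local configurations that force a large residual whatever the remaining data are.

The theorem is asymptotic and is compatible with good performance in small samples. Even so, in all six scenarios of Table 3 of Kuosmanen and Johnson (2010), the bias of C²NLS is larger at $n=150$ than at $n=50$.

## 5. Conclusions

For a single output and a known smooth input density on a box, we have found the minimax risk of frontier estimation and of concave regression up to dimension-free constants, provided $n\ge K^m$. In this range, minimal extrapolation costs DEA a factor of order $m$. Shifting a concave regression by its largest residual does not recover this loss and is inconsistent.

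Some limitations remain. The constants are not optimized, so the bounds give no numerical guidance for a handful of inputs. For uniform inputs with $m$ much larger than $\log n$, we have not closed the logarithmic gap. The main practical problem is to attain (7) by a tractable mathematical program that does not use the input density.

## Appendix. Proofs

### A.1. Preliminaries

Put $\Lambda=e^{B(\rho-1)}$. By (2), $p$ varies by a factor of at most $\Lambda$ along any coordinate line. Hence $\Lambda^{-m}\le p\le\Lambda^m$.

A supergradient $\beta$ of $f\in F$ at $x\in\mathcal X$ satisfies $\beta\ge0$ and
$$\|\beta\|_1\le\beta'x\le f(x)-f(0)\le1.$$
The infimum of the corresponding tangent planes extends $f|_{\mathcal X}$ to a nondecreasing concave function on $\mathbb R^m$ that is 1-Lipschitz in the maximum norm.

In Lemma A.1, in §A.2, and in the upper bound of §A.5, we use this extension and rescale $\mathcal X$ to $[-1,1]^m$. The Lipschitz constant becomes $r=(\rho-1)/2$.

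**LEMMA A.1.** *Let $\nu$ be a law on $[-1,1]$, let $\eta\ge0$, and let $v(w,\zeta)$ be bounded with $E_\zeta v(w,\zeta)=0$. Suppose that, for $w\sim\nu$ independent of $\zeta$,*
$$Eh(w+v(w,\zeta))\ge Eh(w-\eta)\quad\text{for all nondecreasing concave }h:\mathbb R\to\mathbb R. \tag{A1}$$
*Let $W$ be a random vector such that the law of each $W_j$, given the other coordinates, has a density in $[1/\Lambda,\Lambda]$ with respect to $\nu$. Put $v_j=v(W_j,\zeta_j)$, where the $\zeta_j$ are independent copies of $\zeta$, independent of $W$. Then, for every $f\in F$,*
$$Ef(W)-Ef(W+v)\le r\Lambda^2\eta.$$

*Proof.* Let $q$ be one of the conditional laws. Both $h(w)-E_\zeta h(w+v)$ and $h(w)-h(w-\eta)$ are nonnegative. Therefore
$$\begin{aligned}E_q[h(w)-h(w+v)]&\le\Lambda E_\nu[h(w)-h(w-\eta)]\le\Lambda^2E_q[h(w)-h(w-\eta)]\\&\le E_q[h(w)-h(w-\Lambda^2\eta)],\end{aligned}$$
where the last step uses concavity. Now replace $W_j+v_j$ by $W_j-\Lambda^2\eta$ one coordinate at a time, conditioning on $(W_i,\zeta_i)_{i\ne j}$. No replacement increases $Ef$. The Lipschitz bound completes the proof. ∎

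### A.2. Proof of Lemma 3.1

The proof combines four classical devices: a rotation argument in the style of Maurey and Pisier (Pisier 1986), Landau's interpolation between a function and its second derivative, Mazur's square-root map from $L_1$ to $L_2$, and the passage from noise stability to low-degree approximation (Klivans et al. 2004).

**Step 1: random ellipses.** For $j=1,\dots,m$, let $(Z_j,V_j)$ be the first two coordinates of independent uniform points on the unit sphere in $\mathbb R^3$. Put
$$Z(t)=Z\cos t+V\sin t.$$
This process is stationary, and each $Z(t)$ is uniform on $[-1,1]^m$ by Archimedes' theorem. Given $Z$, we have $V_j=(1-Z_j^2)^{1/2}\cos\zeta_j$ with independent uniform angles $\zeta_j$.

Let $0<s\le1$. Under the probability weighted by $p(Z)$, apply Lemma A.1 with $W=Z\cos s$, $v=V\sin s$, and $\nu$ uniform on $[-\cos s,\cos s]$. Under $\nu$, the sum $w+v$ has the same law as $w/\cos s$, which is at least $w-(1-\cos s)$. Thus (A1) holds with $\eta=s^2/2$.

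It follows that the nonnegative variable $2f(Z\cos s)-f(Z(s))-f(Z(-s))$ has weighted mean at most $r\Lambda^2s^2$. Since $|f(Z)-f(Z\cos s)|\le rs^2/2$, we obtain
$$E\big[p(Z)\,|f(Z(s))-2f(Z)+f(Z(-s))|\big]\le Cs^2. \tag{A2}$$

We also need
$$E\big[(p(Z(t))/p(Z)-1)^2\,\big|\,Z\big]\le Cmt^2\qquad(mt^2\le1). \tag{A3}$$
To prove this, move from $Z$ to $Z(t)$ one coordinate at a time. Given $Z$, the moves are independent, of size $O(|t|)$ and of mean $O(t^2)$. By (2) and Taylor's formula, each move multiplies the conditional means of $p$ and $p^2$ by factors in $[1-Ct^2,1+Ct^2]$. The ratio in (A3) therefore has mean at least $1-Cmt^2$ and second moment at most $e^{Cmt^2}$. This gives (A3).

**Step 2: small differences vary slowly.** Let $f,f_*\in F$ satisfy $\|f-f_*\|\le d\le1$. Put $G=f-f_*$ and $Q=Gp$, so that $E|Q(Z)|\le d$. For a small constant $c_0$, set
$$s=s_d=\begin{cases}c_0\sqrt d&\text{for uniform inputs},\\ c_0\sqrt{\min\{d,1/m\}}&\text{otherwise}.\end{cases}$$
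We claim that
$$E|Q(Z(s))-Q(Z)|\le d/512. \tag{A4}$$

Let $N=4096$, and write $G_l,p_l,Q_l$ for the values at $Z(ls)$, $0\le l\le N$. Summing second differences gives
$$|G_1-G_0|\le\frac{|G_0|+|G_N|}{N}+\sum_{l=1}^{N-1}|G_{l+1}-2G_l+G_{l-1}|.$$
Let $\mathcal E$ be the event that $\max_lp_l\le(1+1/N)\min_lp_l$. On $\mathcal E$,
$$|Q_1-Q_0|\le\frac{|Q_1|+|Q_0|+2|Q_N|}{N}+2\sum_{l=1}^{N-1}p_l\,|G_{l+1}-2G_l+G_{l-1}|.$$
By stationarity and (A2), the right side has mean at most $4d/N+CNs^2$.

Off $\mathcal E$, use $|Q_1-Q_0|\le|Q_0|+|Q_1|$. For uniform inputs $\mathcal E$ always holds. In general, for $i\in\{0,1\}$, it holds whenever $|p_l/p_i-1|\le1/(3N)$ for all $l$. If $c_0\le1/N$, then (A3) and Chebyshev's inequality give
$$P(\mathcal E^c\mid Z(is))\le CN^5ms^2\le CN^5c_0^2.$$
Altogether, $E|Q_1-Q_0|\le d(4/N+CN^5c_0^2)$. This proves (A4) for small $c_0$.

**Step 3: halving the diameter.** Let $P_l$ be the Legendre polynomials. Their addition formula gives
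$$E[P_l(Z_j(s))\mid Z]=P_l(\cos s)P_l(Z_j).$$
Thus the operator $\Psi\mapsto E[\Psi(Z(s))\mid Z]$ is diagonal in the tensor Legendre basis of $L_2$ for the uniform law. Its eigenvalues are $\lambda_\alpha=\prod_jP_{\alpha_j}(\cos s)$, indexed by $\alpha\in\{0,1,\dots\}^m$. Let $\Pi$ project onto the basis elements with $\lambda_\alpha>1/2$, and let $D(s)$ be their number.

Take a subset of $F$ of diameter at most $d$, and fix $f_*$ in it. To each member $f$ attach $\Psi=\operatorname{sgn}(Q)|Q|^{1/2}$, with orthonormal coefficients $\psi_\alpha$. Then $\|\Psi\|_2^2\le d$ and $(\Psi(x)-\Psi(x'))^2\le2|Q(x)-Q(x')|$. By (A4),
$$\|\Psi-\Pi\Psi\|_2^2\le2\sum_\alpha(1-\lambda_\alpha)\psi_\alpha^2=E\big(\Psi(Z(s))-\Psi(Z)\big)^2\le d/256.$$

The ball of radius $\sqrt d$ in the range of $\Pi$ is covered by $33^{D(s)}$ balls of radius $\sqrt d/16$. If $\Pi\Psi$ and $\Pi\tilde\Psi$ lie in the same ball, then $\|\Psi-\tilde\Psi\|_2\le\sqrt d/4$. The corresponding frontiers satisfy
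$$\|f-\tilde f\|=E|Q(Z)-\tilde Q(Z)|\le\|\Psi-\tilde\Psi\|_2\big(\|\Psi\|_2+\|\tilde\Psi\|_2\big)\le d/2.$$
The class $F$ has diameter at most one. Iterating this subdivision gives
$$H(\delta)\le\log33\sum_{d\in\{1,1/2,1/4,\dots\},\ d>\delta}D(s_d). \tag{A5}$$

**Step 4: counting eigenvalues.** For $0<s\le1$,
$$|P_l(\cos s)|\le(1+l^2s^2/2)^{-1/4}. \tag{A6}$$
If $ls\ge\pi/2$, this follows from Bernstein's inequality $|P_l(\cos s)|\le(2/(\pi l\sin s))^{1/2}$ (Szegő 1975, Theorem 7.3.3), whose right side is at most $(ls)^{-1/2}$.

If $ls<\pi/2$, use the fact that $P_l(\cos s)$ is a convex combination of the functions $\cos js$, $|j|\le l$ (Szegő 1975, §4.9). The mean of $j^2$ in this combination is $P_l'(1)\ge l^2/2$. Since $0\le\cos z\le1-z^2/4$ on $[0,\pi/2]$, we get $0\le P_l(\cos s)\le1-l^2s^2/8$, which implies (A6).

For $q\ge8$, (A6) and Bernoulli's inequality give
$$\sum_{l\ge1}|P_l(\cos s)|^q\le(1+s^2/2)^{-q/8}\int_0^\infty\frac{dt}{1+qs^2t^2/16}\le\frac{2\pi}{s\sqrt q}\,e^{-qs^2/32}.$$
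Hence
$$D(s)\le\sum_\alpha|2\lambda_\alpha|^q\le2^q\Big(1+\frac{2\pi}{s\sqrt q}\,e^{-qs^2/32}\Big)^m. \tag{A7}$$
Taking $q=8m$ gives $D(s_d)\le C^m\max\{1,(md)^{-m/2}\}$. In (A5), at most $1+\log_2m$ terms have $d\ge1/m$, and the bounds on the others form a geometric series. This proves (5).

For uniform inputs and $\delta\ge1/m$, take $q=40c_0^{-2}\delta^{-1}\log(em\delta)$. For every $d>\delta$, the bracket in (A7) is at most $1+1/(m\delta)$. Therefore
$$H(\delta)\le\exp\{C\delta^{-1}\log(em\delta)\}. \tag{A8}$$

**Step 5: very many uniform inputs.** Let $h$ be a $\{0,1\}$-valued function of independent fair bits, with Walsh coefficients $\hat h(S)$. Its total influence $I(h)=4\sum_S|S|\hat h(S)^2$ is the expected number of single-bit flips that change $h$. Theorem 1.3 of Kelman et al. (2020) states that, for an absolute constant $C_1$ and every integer $L\ge1$,
$$\sum_{|S|\le L}\hat h(S)^2\log\frac1{\hat h(S)^2}\le C_1\sum_{|S|\le L}|S|\log(|S|+1)\hat h(S)^2+C_1I(h).$$

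Put $\tau=(L+1)^{-L}$. By this theorem, the coefficients with $|S|\le L$ and $\hat h(S)^2<\tau$ have total squared mass at most $CI(h)/L$. The same bound holds for those with $|S|>L$, by the formula for $I(h)$. At most $1/\tau$ coefficients remain. Round them to multiples of $\tau$ and threshold the resulting polynomial at $1/2$. The result differs from $h$ with probability at most $C(I(h)+1)/L$.

Now encode each input by its first $L$ binary digits, and let $\bar f$ be the conditional mean of $f$ given these $mL$ bits. Then $|\bar f-f|\le C/L$. Flipping digit $l$ moves an input by $2^{1-l}$. For input $j$, this changes $\bar f$ by at most $2^{2-l}E|\partial_jf|$ on average. Summing over $j$ and $l$, the level sets $h_t=\mathbf 1\{\bar f>t\}$ satisfy
$$\int_0^1I(h_t)\,dt\le4r.$$

Hence there are $L$ levels, spaced $1/L$ apart, whose average influence is at most $4r$. The average of these $h_t$ is within $1/L$ of $\bar f$. Approximating each of them as above approximates $f$ within $C/L$. The logarithm of the number of possible approximants is at most
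$$L\tau^{-1}\big[L\log(mL+1)+\log(3/\tau)\big]\le\log(2m)\,e^{CL\log(L+1)}.$$
Moving the approximants into $F$ at most doubles the error. Taking $L=\lceil C/\delta\rceil$ and combining the result with (A8) proves (6). ∎

### A.3. Upper Bounds in Theorem 3.1

Let $\mathcal G$ be a smallest $\delta$-net of $F$. We first show that
$$R(n,m)\le C\delta+C\big((1+H(\delta))/n\big)^{2/\gamma}. \tag{A9}$$

**Deterministic model.** Use (9), which is an excess-mass criterion (cf. Hartigan 1987). It minimizes the sample mean of
$$T_g=g(x)-f(x)+\tfrac2a\mathbf 1\{u<f(x)-g(x)\}.$$
By (3), $\|g-f\|\le ET_g\le(2b/a)\|g-f\|$. Also $|T_g|\le C$ and $ET_g^2\le C\,ET_g$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, every sample mean is within
$$\tfrac12ET_g+C(H(\delta)+t)/n$$
of $ET_g$. On this event the minimizer has error at most $C\delta+C(H(\delta)+t)/n$. Integrating over $t$ gives (A9).

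**Noisy model.** Use the minimum distance method of Yatracos (1985). Let $\hat g\in\mathcal G$ minimize
$$\max_\psi\Big|\frac1n\sum_i(y_i-g(x_i))\psi(x_i)\Big|,$$
where $\psi$ ranges over the functions $\operatorname{sgn}(g_1-g_2)$ with $g_1,g_2\in\mathcal G$. Let $S$ be the largest deviation of these $|\mathcal G|^3$ sample means from their expectations.

Choose $g_*\in\mathcal G$ with $\|g_*-f\|\le\delta$. The criterion at $g_*$, and hence at $\hat g$, is at most $\delta+S$. Taking $\psi=\operatorname{sgn}(g_*-\hat g)$ gives $\|\hat g-g_*\|\le2\delta+2S$. If $1+H(\delta)\le n$, Bernstein's inequality gives $ES\le C\sqrt{(1+H(\delta))/n}$. Otherwise (A9) is trivial.

**Part (b).** Let $C_0\ge1$ be the constant in (5). Take $K=(4C_0)^{5/2}$ and $\delta=4C_0m^{-1}n^{-2/(m+\gamma)}$. If $n\ge K^m$, then $\delta\le1/m$ and
$$1+H(\delta)\le2^{1-m}n^{m/(m+\gamma)}.$$
Since $2^{-2m/\gamma}\le C/m$, (A9) gives the upper bound in (7). The lower bound follows from part (a), because $K>e$ implies $k=m$.

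**Part (c).** By (b) we may assume $n<K^m$, so that $n^{-2/(m+\gamma)}\ge K^{-2}$. Put $\ell=\log(e\min\{m/k,k\})$ and $\delta=A\ell/k$, with $A\ge1$ a large constant. It suffices to show that $R(n,m)\le C\delta$, which is trivial if $\delta>1$.

Otherwise $1/m\le\delta\le1$ and $\min\{m\delta,1/\delta\}\le A\ell\min\{m/k,k\}$. The exponent in (6) is then at most $Ck(2+\log A)/A$, which is below $\frac14\log n$ for large $A$. Thus $H(\delta)\le Cn^{3/4}$, and (A9) gives $R(n,m)\le C\delta+Cn^{-1/8}\le C\delta$. ∎

### A.4. Lower Bound in Theorem 3.1

The usual perturbations on disjoint balls cover too little volume when $m$ is large. We use overlapping random caps, in the spirit of Nazarov (2003), with Gumbel heights as in the logit model (McFadden 1974) and in Smith's (1990) max-stable process.

**The prior.** For an integer $J\ge1$, put $h=(\rho-1)/J$. Let $\mathcal Z$ be the set of centers of the $J^m$ cubes of side $h$ that tile $\mathcal X$. Put
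$$\tau=\frac{h^2}{4\rho^2m}\le\frac1{4mJ^2}.$$
Let $L_z$ be the tangent plane at $z$ to the function $f_0$ in (8). On $[0,\rho]^m$ it satisfies $L_z(x)=f_0(x)+\tau|x-z|^2/h^2$. With independent standard Gumbel variables $\xi_z$, define
$$f_\xi(x)=\min_{z\in\mathcal Z}\{L_z(x)-\tau\xi_z\}.$$

This function is nondecreasing and concave. Since $L_z(0)\ge1/4$ and $L_z(\rho\mathbf 1)\le3/4$, it belongs to $F$ whenever $\tau|\max_z\xi_z|\le1/4$. The maximum is distributed as $m\log J$ plus a standard Gumbel variable. Markov's inequality gives
$$P(f_\xi\notin F)\le(2+\log J)/J^2. \tag{A10}$$

**The cells are small.** Let $z(x,\xi)$ be the minimizing index. For each $x$ it is almost surely unique, and $P(z(x,\xi)=z)$ is proportional to $e^{-|x-z|^2/h^2}$. Every coordinate of $x\in\mathcal X$ is within $h/2$ of a grid coordinate, so
$$w_z(x):=P(z(x,\xi)=z)\le e^{m/4}e^{-|x-z|^2/h^2}.$$
Let $\Gamma(x,\xi)$ be the probability, under the input density, of the cell $\{x':z(x',\xi)=z(x,\xi)\}$. Two points $x,x'$ both select $z$ with probability at most $\sqrt{w_z(x)w_z(x')}$. For an input vector $X$ independent of $\xi$, it follows that
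$$E\,\Gamma(X,\xi)\le\sum_z\big(E\sqrt{w_z(X)}\big)^2\le J^m\Big(\frac{\Lambda e^{1/8}\sqrt{2\pi}}J\Big)^{2m}\le\Big(\frac{9\Lambda^2}J\Big)^m. \tag{A11}$$

**Lowering the active plane.** Let $\xi^x$ be obtained from $\xi$ by adding one to coordinate $z(x,\xi)$. The selected index at $x$ does not change, so the map $\xi\mapsto\xi^x$ is injective and piecewise a translation. The Gumbel density $\varphi$ satisfies $\varphi(t)\le e\,\varphi(t+1)$. Hence, for every nonnegative measurable $\Phi$,
$$E\Phi(x,\xi^x)\le e\,E\Phi(x,\xi). \tag{A12}$$

The difference $f_\xi-f_{\xi^x}$ equals $\tau$ at $x$, lies in $[0,\tau]$ everywhere, and vanishes outside the cell of $x$ under $\xi^x$.

Let $T(x,\xi)$ be the total variation distance between the laws of the sample under these two frontiers. Use (3) in the deterministic model. In the noisy model, apply Pinsker's inequality to the normal component. In both cases,
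$$T(x,\xi)\le C\big(n\tau^{\gamma/2}\,\Gamma(x,\xi^x)\big)^{2/\gamma}.$$
Take $J=\lceil An^{1/(m+\gamma)}\rceil$ with $A\ge9\Lambda^2$. Then (A11), (A12) and Jensen's inequality give $ET(X,\xi)\le CA^{-2}$.

**The risk.** For any estimator, put
$$\Phi(x,\xi)=\mathbf 1\{f_\xi\in F\}\,E_{f_\xi}|\hat f(x)-f_\xi(x)|.$$
Its worst-case risk is at least $E\Phi(X,\xi)$. The two-point inequality gives
$$\Phi(x,\xi)+\Phi(x,\xi^x)\ge\tau\big(1-T(x,\xi)-\mathbf 1\{f_\xi\notin F\}-\mathbf 1\{f_{\xi^x}\notin F\}\big).$$
Take expectations and use (A10) and (A12). For a large enough constant $A$,
$$(1+e)R(n,m)\ge\tau/2\ge c\,m^{-1}n^{-2/(m+\gamma)}.$$

This proves (a) when $m\le\log n$. Otherwise, apply the construction to the first $m'=\lceil\log n\rceil$ inputs, whose marginal density satisfies (2). Since $n^{-2/(m'+\gamma)}\ge e^{-2}$, it gives $R(n,m)\ge c/\log n$. ∎

### A.5. Proof of Theorem 3.2 and the Corollary

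**Lower bound.** Expand $f_0$ around $x$ and use $\nabla f_0\ge0$. Every feasible $\lambda$ in (4) then satisfies
$$f_0(x)-\sum_i\lambda_iy_i\ge\min_i\Big\{\frac{|x_i-x|^2}{4\rho^2m}+u_i\Big\}.$$
A Euclidean ball of radius $2\rho\sqrt{mt}$ has volume at most $(8\pi e\rho^2t)^{m/2}$. By (3) and $p\le\Lambda^m$, the minimum is below $t\le1$ with probability at most $n(Ct)^{(m+2)/2}$.

Take $t=cn^{-2/(m+2)}\le1/4$, with $c$ so small that this probability is at most $1/2$. Where DEA is set to zero, its error is $f_0(x)\ge1/4$. The expected error at $x$ is therefore at least $t/2$.

**Upper bound at a point.** Work on $[-1,1]^m$. Since $p\ge\Lambda^{-m}$, we may flag each observation with probability $\Lambda^{-m}$ in such a way that flagged inputs are uniform.

Fix an interior point $x$ and $0<s\le1/2$. Put $\omega(x)=\prod_j(1-|x_j|)$. Let $v_j=s(1-|x_j|)\zeta_j$, with the $\zeta_j$ independent and uniform on $[-1,1]$. Define
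$$\Delta_s(x)=E[2f(x)-f(x+v)-f(x-v)],\qquad t_0=2\Delta_s(x)+s^2.$$

Let $\mathcal M$ be the set of possible values of $v$ for which the bracket is at most $t_0$. It is symmetric about zero. By Markov's inequality, $x+\mathcal M$ has uniform measure at least $s^m\omega(x)/2$. For a supergradient $\beta$ at $x$ and any $v\in\mathcal M$,
$$f(x+v)\ge2f(x)-f(x-v)-t_0\ge f(x)+\beta'v-t_0.$$

For $0<t\le1$, let $N$ count the flagged firms with $x_i\in x+\mathcal M$ and $u_i<t$. If their inputs have $x$ in their convex hull, then $f(x)-f^{DEA}(x)\le t_0+t$.

By Wendel (1962), the convex hull of $N\ge1$ independent points with a symmetric density misses the origin with probability
$$2^{1-N}\sum_{j<m}\binom{N-1}j\le2^m(3/4)^N.$$
The upper bound is also valid for $N=0$. Since $N$ is binomial, the failure probability is at most
$$2^m\exp\{-n\Lambda^{-m}at\,s^m\omega(x)/8\}.$$

Put $s_0=(8m\Lambda^m/(an))^{1/(m+2)}$ and $s(x)=s_0\,\omega(x)^{-1/(m+2)}$. If $s\ge s(x)$, the failure probability is at most $\min\{1,(2e^{-t/s^2})^m\}\le2e^{-t/s^2}$. The error never exceeds one, so integration gives
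$$E[f(x)-f^{DEA}(x)]\le2\Delta_s(x)+4s^2\qquad(s\ge s(x)). \tag{A13}$$
For $s>1/2$ we define $\Delta_s=0$, and (A13) is then trivial.

**Averaging over inputs.** Let $\theta=9/(4(m+2))\le3/4$. By Jensen's inequality,
$$E\omega(X)^{-\theta}\le\big(E\omega(X)^{-3/4}\big)^{3/(m+2)}\le(4\Lambda)^3.$$
We claim that
$$E[\omega(X)^{-\theta}\Delta_s(X)]\le Cs^2. \tag{A14}$$

For $s\le1/2$, apply Lemma A.1 to the density proportional to $p\,\omega^{-\theta}$, with $\nu(dw)=\frac{1-\theta}2(1-|w|)^{-\theta}dw$. It suffices to check (A1) for the functions $h(w)=-(z-w)_+$, $z\in\mathbb R$.

Adding the noise raises $E(z-w)_+$ by $\frac12E(|v|-|w-z|)_+$. This vanishes if $|z|\ge1$. Otherwise put $d=1-|z|$. The integrand vanishes unless $2d/3<1-|w|<2d$. In that region the density of $\nu$ is at most $d^{-\theta}$ and $|v|\le2sd$. So the increase is at most $2s^2d^{2-\theta}$.

Subtracting $\eta$ from $w$ raises $E(z-w)_+$ by at least $\eta P(w\le z)\ge\eta d^{1-\theta}/2$. Hence (A1) holds with $\eta=4s^2$, which proves (A14).

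Finally, if $2^ls_0\le s(x)<2^{l+1}s_0$, then $1\le2^{-9l/4}\omega(x)^{-\theta}$. Applying (A13) on this set with $s=2^{l+1}s_0$, and summing over $l$, gives
$$E\|f-f^{DEA}\|\le C\sum_{l\ge0}2^{-9l/4}4^ls_0^2\le Cn^{-2/(m+2)}.\qquad∎$$

**Proof of the Corollary.** Let $\hat g$ solve (9). Let $\tilde f$ be a nearest point to $\hat g$ in the set $\{g\in F:g(x_i)\ge y_i\text{ for all }i\}$, which is compact when restricted to $\mathcal X$. This set contains $f$, so $\|\tilde f-f\|\le2\|\hat g-f\|$. The other statements follow by comparing (7) with Theorem 3.2. ∎

### A.6. Proof of Theorem 4.1

**Two deterministic inequalities.** If $\phi$ is convex and nonincreasing, then $\hat g-\lambda\phi$ is feasible for every $\lambda>0$. Optimality gives $\sum_ie_i\phi(x_i)\ge0$. Taking $\phi=\pm1$ shows that $\sum_ie_i=0$. For $\phi\ge0$ we obtain
$$M_n\sum_i\phi(x_i)\ge\sum_i\phi(x_i)(M_n-e_i), \tag{A15}$$
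where every term on the right is nonnegative. Moreover, if $x_h\le x_i$, monotonicity of $\hat g$ gives
$$M_n-e_i\ge e_h-e_i\ge y_h-y_i. \tag{A16}$$

**A configuration that forces a large residual.** Choose $\eta>0$ with $t+3\eta<\bar u$, and an integer $N$ with $(t+\eta)N/(N+2)>t$. Take positive numbers $a_1,\dots,a_m$, tending to zero with $n$, whose product is $1/n$. Put
$$w_j=(x_j-1)/a_j,\qquad \phi(x)=\Big(1-\sum_jw_j\Big)_+.$$
Call the cap $\{x\in\mathcal X:\phi(x)>0\}$ *critical* if it contains exactly $N+1$ firms, of which:

- one firm $h$ has $w\in[0,\frac1{4m}]^m$ and $u_h<\eta$;
- the other $N$ have $w\in[\frac1{4m},\frac1{2m}]^m$ and $u_i>t+3\eta$.

For large $n$, $f$ varies by less than $\eta$ on the cap. Each of the other $N$ firms then has $x_i\ge x_h$, $\phi(x_i)\ge1/2$ and $y_h-y_i>t+\eta$. Since $\phi(x_h)\le1$, inequalities (A15) and (A16) show that a critical cap forces
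$$M_n\ge(t+\eta)\frac{N}{N+2}>t.$$

The density $p$ is continuous and positive at the corner $\mathbf 1$. Hence the points $(w,u)$ in the cap converge in law to a marked Poisson process on the unit simplex, whose law does not depend on the $a_j$. The probability that the cap is critical therefore tends to some $q>0$. This proves the assertion about $M_n$ for $m=1$.

For $m\ge2$, fix $L$ and use the $L$ caps
$$a^{(l)}=n^{-1/m}\big((\log n)^l,(\log n)^{-l},1,\dots,1\big),\qquad l=1,\dots,L.$$
Any two of them intersect in volume at most $1/(n\log n)$. With probability tending to one, the intersections contain no firm, so the $L$ limiting Poisson processes are independent. Thus
$$\liminf_nP(M_n>t)\ge1-(1-q)^L.$$
Letting $L\to\infty$ proves the assertion about $M_n$ for $m\ge2$.

**Individual estimates.** The function $f-\mu$ is feasible in the regression, so exchangeability gives $Ee_i^2\le\operatorname{Var}(u)$. In particular $e_i$ is bounded in probability. If $m\ge2$ and $\bar u=\infty$, then $M_n\to\infty$ in probability, and hence $e_i-M_n\to-\infty$.

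In general, choose $t\in(\mu,\bar u)$ and let $A_n=\{M_n>t\}$. Exchangeability, the identity $\sum_he_h=0$, and the law of large numbers give
$$E[(t-e_i-u_i)\mathbf 1_{A_n}]=(t-\mu)P(A_n)+o(1). \tag{A17}$$
On $A_n$ we have $t-e_i-u_i\le\varepsilon_i-\hat\varepsilon_i^{C2NLS}$. If the estimate were consistent, $(t-e_i-u_i)_+\mathbf 1_{A_n}$ would tend to zero in probability. Being bounded in $L_2$, it would also tend to zero in mean. This contradicts (A17), because $\liminf_nP(A_n)>0$. ∎
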